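\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Herm}{\mathrm{Herm}_d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lv}{\mathbf L}
\newcommand{\Yv}{\mathbf Y}
\newcommand{\m}{\mathsf m}

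\begin{document}

\title[One sample per trajectory]{One Sample per Trajectory Identifies a Generic Diffusive Stochastic Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $d$-level quantum system is monitored through $r\le d^2-1$ diffusive channels, with no other dissipation, and only the terminal value $\Yv_T$ of each record is kept. Suppose that the Hamiltonian and the measurement operators are generic and that the initial state avoids finitely many proper linear subspaces. We prove that the law of $\Yv_T$, at any one time $T>0$, determines the Hamiltonian, the measurement operators, the detection efficiencies and the initial state. Uniqueness holds among systems of dimension at most $d$, up to explicit symmetries that preserve the law of the whole record. With one channel, the distribution of one real random variable thus determines $3d^2-1$ real parameters. Any prescribed initial state other than the maximally mixed one is allowed for generic dynamics. The main step is an inverse spectral theorem: the characteristic polynomial of the tilted generator determines a generic model up to finitely many equivalence classes. For almost every model we obtain a strongly consistent and asymptotically normal estimator, together with a consistent covariance estimator. Neither a quantum filter nor a refinement of the sampling mesh is needed.
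\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the stochastic master equation with its measurement record,
\begin{equation}\label{eq:sme}
\begin{aligned}
d\rho_t&=\cL(\rho_t)\,dt+\sum_{k=1}^r\bigl(J_k(\rho_t)-\Tr (J_k(\rho_t))\,\rho_t\bigr)\,dW^{(k)}_t,\\
dY^{(k)}_t&=\Tr (J_k(\rho_t))\,dt+dW^{(k)}_t,\qquad k=1,\dots,r.
\end{aligned}
\end{equation}
The state $\rho_t$ is a $d\times d$ density matrix, the $W^{(k)}$ are independent standard Wiener processes, and $\Yv_t=(Y^{(1)}_t,\dots,Y^{(r)}_t)^\top$ starts at zero. The coefficients are
\[
\cL(\rho)=-i[H,\rho]+\sum_{k=1}^r\Bigl(L_k\rho L_k^*-\tfrac12\{L_k^*L_k,\rho\}\Bigr),
\qquad
J_k(\rho)=\sqrt{\eta_k}\,(L_k\rho+\rho L_k^*).
\]
Here $H$ is the Hamiltonian, $\Lv=(L_1,\dots,L_r)\in M_d(\C)^r$ are the measurement operators, and $\eta_k\in(0,1]$ are the detection efficiencies. We treat all entries of $H$ and $\Lv$, as well as $\eta$, as unknown. The initial state $\rho_0$ may be known or unknown.

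Equation \eqref{eq:sme} describes homodyne detection; see \cite{BG} for its derivation and well-posedness. Inference for its coefficients has mostly been based on the likelihood and the quantum filter \cite{Mab,GM,NG}. Kobayashi and Nakajima \cite{KN} proposed a cheaper method for $N$ independent records with $\eta_k=1$ and known $\rho_0$. They fit the mean signal $h_k(t)=\Tr J_k(e^{t\cL}\rho_0)$ and prove strong consistency, asymptotic normality and consistency of a sandwich covariance estimator. Their theorems assume that $h$ identifies the parameter and, for the last two, that an associated Gram matrix is nonsingular. For data sampled at mesh $\Delta$ they require $\Delta\to0$, and $\sqrt N\Delta\to0$ for asymptotic normality.

This leaves open which data suffice to determine the model. When $H$ and $\Lv$ are unrestricted, the mean signal does not, even if it is known at all times (Proposition~\ref{prop:mean}). Guilmin, Rouchon and Tilloy \cite{GRT} fit exact correlation functions of the binned record. This avoids discretization bias, but does not settle whether binned data determine the coefficients. State reconstruction from binned data with known coefficients is studied in \cite{WCW,HT}. The general identifiability theorems we know of use much richer information: the quantum state of the output field \cite{GK}, the response to arbitrary controls \cite{BY}, or two- and three-point correlations at all separations \cite{HME}.

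The closest earlier work is the inverse counting statistics of Bruderer et al.\ \cite{Bru}, continued in \cite{SK}. For a monitored jump, they recover the characteristic polynomial of the tilted generator from long-time cumulants and solve for the generator in examples. They observe that the solution need not be unique, and that finiteness depends on an algebraic independence condition to be checked for the model at hand. We take from them the idea of working with this polynomial. The integrated homodyne current has also been studied as a statistic in the long-time Gaussian regime \cite{CBG}.

We prove that for a generic model the coarsest possible sampling, $\Delta=T$, is enough. For a generic initial state, the law of $\Yv_T$ determines $(H,\Lv,\eta,\rho_0)$ among systems of dimension at most $d$, up to symmetries of the whole record. This holds for every $d\ge2$, every $r\le d^2-1$ and every $T>0$, and the exceptional set does not depend on $T$. In particular, fast oscillations are not aliased and the efficiencies need not be calibrated. For almost every model we then prove analogues of the three statistical theorems of \cite{KN} from one sample per trajectory, with identifiability and nonsingularity derived rather than assumed.

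The proof has three steps. The law of $\Yv_T$ determines the characteristic polynomial of the tilted generator, because exponentials of algebraic functions are linearly independent. This polynomial leaves only finitely many classes of models. That is the main step, and we prove it by degenerating the spectral curve to $d^2$ lines and reading the parameters from the way their crossings are smoothed. Finally, the finite list does not depend on $\rho_0$, whereas the law is linear in $\rho_0$. Each wrong candidate can therefore survive only on a proper subspace of initial states.

Section~\ref{sec:prelim} fixes notation and assumptions, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} treats the mean signal, an exceptional initial state, and the qubit example of \cite{KN}. Two standard lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

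\subsection{Notation}

\paragraph{(N1)}
Put $n=d^2$. We write $\Herm$ for the Hermitian $d\times d$ matrices, $\bar A$ for the entrywise conjugate of $A$, and $A^0$ for its traceless part. We identify $M_d(\C)$ with $\C^d\otimes\C^d$ so that $X\mapsto AXB^\top$ becomes $A\otimes B$. A property is \emph{generic} in a real or complex vector space if it holds outside a proper algebraic subset. A first variation is denoted by $\delta$.

\paragraph{(N2)}
Equation \eqref{eq:sme} is unchanged if a real scalar is added to $H$. It is also unchanged if $(H,L_k)$ is replaced by $(H-\frac c2(L_k+L_k^*),\,L_k+icI)$ with $c\in\R$. We therefore always take $(H,\Lv)$ in the real vector space
\[
\cV=\{(H,\Lv)\in\Herm\times M_d(\C)^r:\ \Tr H=0,\ \Tr L_k\in\R\}.
\]
A \emph{model} is a point $\m=(H,\Lv,\eta)$ of $\cM=\cV\times(0,\infty)^r$. Values $\eta_k>1$ have no physical meaning, but it is convenient to allow them in algebraic statements.

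\paragraph{(N3)}
Let $G$ be the compact group generated by
\[
(H,\Lv,\eta,\rho)\mapsto(UHU^*,U\Lv U^*,\eta,U\rho U^*),\quad U\in PU(d),
\qquad
(H,\Lv,\eta,\rho)\mapsto(-\bar H,\bar\Lv,\eta,\bar\rho).
\]
Models, or pairs $(\m,\rho)$, are \emph{equivalent} if they lie in the same $G$-orbit.

\paragraph{(N4)}
For $\xi\in\C^r$, the tilted generator and its characteristic polynomial are
\[
M(\xi)=\cL+\sum_{k=1}^r\xi_kJ_k,\qquad p(\lambda,\xi)=\det(\lambda-M(\xi)).
\]
Objects attached to a second model carry a tilde. By Lemma~\ref{lem:transform},
\begin{equation}\label{eq:mgf}
\mathbb E\,e^{\xi\cdot\Yv_T}=e^{T\xi\cdot\xi/2}\,\Tr\bigl(e^{TM(\xi)}\rho_0\bigr).
\end{equation}
The two maps in (N3) conjugate $M(\xi)$ by $X\mapsto UXU^*$ and $X\mapsto X^\top$. The same lemma therefore shows that equivalent pairs give the same law to the whole record.

\subsection{Assumptions}

\begin{assumption}\label{ass:dim}
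We have $d\ge2$ and $1\le r\le d^2-1$. Every system under comparison has the form \eqref{eq:sme} with the same $r$.
\end{assumption}

The number $d^2-1$ is the largest possible number of measurement operators that are linearly independent modulo scalars. The next assumption is used only for estimation.

\begin{assumption}\label{ass:space}
Let $\cR$ be one of the following:
\begin{itemize}
\item[(i)] the unitary orbit of a known density matrix $\rho_0\ne I/d$;
\item[(ii)] the space of Hermitian matrices of trace one, when $\rho_0$ is unknown.
\end{itemize}
The parameter set $\Theta$ is a compact subset of $\cP=\cM\times\cR$. Its interior contains the true value $\theta_0=(H,\Lv,\eta,\rho_0)$, where $\eta\in(0,1]^r$ and $\rho_0$ is a density matrix.
\end{assumption}

\section{Main results}\label{sec:main}

\subsection{Identifiability}

We begin with the inverse spectral theorem.

\begin{theorem}\label{thm:spectral}
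Suppose that Assumption~\ref{ass:dim} holds. There is a unitarily invariant semialgebraic set $\cU\subset\cV$, containing the generic point of $\cV$, with the following property. For $(H,\Lv)\in\cU$ and every $\eta$, the polynomial $p$ is irreducible over $\C$, and the models in $\cM$ with the same polynomial form finitely many equivalence classes.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:dim} holds and let $(H,\Lv)\in\cU$. There is a finite union $E(H,\Lv)$ of proper linear subspaces of $\Herm$ such that the following hold for every $\eta\in(0,1]^r$, every $T>0$ and every density matrix $\rho_0$.
\begin{itemize}
\item[(i)] No system of dimension less than $d$ gives the same law to $\Yv_T$.
\item[(ii)] The pairs $(\tilde\m,\tilde\rho_0)$ of dimension $d$ that give the same law to $\Yv_T$ form finitely many equivalence classes.
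\item[(iii)] If $\rho_0\notin E(H,\Lv)$, every such pair is equivalent to $(H,\Lv,\eta,\rho_0)$.
\end{itemize}
\end{theorem}

The initial state can be prescribed in advance, as in \cite{KN}, and it may be pure.

\begin{corollary}\label{cor:fixed}
Suppose that Assumption~\ref{ass:dim} holds and fix a density matrix $\rho_0\ne I/d$. For generic $(H,\Lv)$, every $\eta\in(0,1]^r$ and every $T>0$, the law of $\Yv_T$ determines $(H,\Lv,\eta,\rho_0)$ up to equivalence among systems of dimension at most $d$.
\end{corollary}

Some initial states must be excluded in Theorem~\ref{thm:main}(iii); see Section~\ref{sec:reversal}. A second sample removes the restriction.

\begin{proposition}\label{prop:two}
Suppose that Assumption~\ref{ass:dim} holds, and let $(H,\Lv)\in\cU$, $\eta\in(0,1]^r$ and $0<t_1<t_2$. For every density matrix $\rho_0$, the law of $(\Yv_{t_1},\Yv_{t_2})$ determines $(H,\Lv,\eta,\rho_0)$ up to equivalence among systems of dimension at most $d$.
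\end{proposition}

\subsection{Estimation from terminal values}

Let $\Yv_T^{(1)},\dots,\Yv_T^{(N)}$ be independent observations. We fit their empirical characteristic function, a classical method \cite{FM}. Give $L^2([-1,1]^r;\C)$ the real inner product $\langle f,g\rangle=\operatorname{Re}\int\bar fg\,d\omega$. For $\theta=(\m,\rho)\in\cP$, put
\[
\Psi(\theta)(\omega)=e^{-T|\omega|^2/2}\Tr\bigl(e^{TM(i\omega)}\rho\bigr),\qquad
\chi_j(\omega)=e^{i\omega\cdot\Yv_T^{(j)}},\qquad
\hat\chi_N=\frac1N\sum_{j=1}^N\chi_j .
\]
Let $\hat\theta_N$ be a measurable maximizer over $\Theta$ of the contrast
\[
\Phi_N(\theta)=\langle\Psi(\theta),\hat\chi_N\rangle-\tfrac12\|\Psi(\theta)\|^2 .
\]
Its evaluation requires only deterministic linear equations.

The contrast is $G$-invariant, so the limit law is stated in local coordinates. A \emph{slice} is a small smooth submanifold of $\cP$ through $\theta_0$ whose tangent space is complementary to that of $G\theta_0$. In case (ii) of Assumption~\ref{ass:space} it has dimension $(2r+1)d^2-1$. For coordinates $\vartheta$ on a slice, with $\vartheta_0$ corresponding to $\theta_0$, define
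\[
\mathcal I(\vartheta)=\bigl(\langle\partial_a\Psi(\vartheta),\partial_b\Psi(\vartheta)\rangle\bigr)_{a,b},\qquad
\zeta_j(\vartheta)=\bigl(\langle\partial_a\Psi(\vartheta),\chi_j-\Psi(\vartheta)\rangle\bigr)_a,
\]
and $\Sigma=\mathbb E[\zeta_1(\vartheta_0)\zeta_1(\vartheta_0)^\top]$.

\begin{theorem}\label{thm:estimation}
Suppose that Assumptions~\ref{ass:dim} and~\ref{ass:space} hold, and fix $T>0$ and the true value of $\eta$. The following hold for almost every $(H,\Lv)$ in case \textup{(i)}, and for almost every $(H,\Lv,\rho_0)$ in case \textup{(ii)}.
\begin{itemize}
\item[(a)] The distance from $\hat\theta_N$ to $G\theta_0$ tends to zero almost surely. For any slice, $\hat\theta_N$ is eventually equivalent to a point $\hat\vartheta_N$ of the slice, with $\hat\vartheta_N\to\vartheta_0$ almost surely.
\item[(b)] The matrix $\mathcal I_0=\mathcal I(\vartheta_0)$ is positive definite, and
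\[
\sqrt N(\hat\vartheta_N-\vartheta_0)\xrightarrow{d}\mathcal N\bigl(0,\mathcal I_0^{-1}\Sigma\,\mathcal I_0^{-1}\bigr).
\]
\item[(c)] If $\hat\Sigma_N$ is the sample covariance of the $\zeta_j(\hat\vartheta_N)$, then $\mathcal I(\hat\vartheta_N)^{-1}\hat\Sigma_N\,\mathcal I(\hat\vartheta_N)^{-1}$ converges almost surely to $\mathcal I_0^{-1}\Sigma\,\mathcal I_0^{-1}$.
\end{itemize}
\end{theorem}

\begin{remark}
Genericity refers to the full space $\cV$. Special families, such as those with Hermitian $L_k$, need a separate argument, as in Section~\ref{sec:qubit}. We give no bound on the limiting covariance in terms of $d$ or $T$, and it may be very large.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:spectral}}

\subsubsection{Complex parameters}

Let $\cX$ be the complex vector space of tuples $x=(K,(A_k),K',(A_k'),\kappa)$, where $\kappa\in\C^r$ and the other entries are $d\times d$ matrices with
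\begin{equation}\label{eq:normal}
\Tr K=\Tr K',\qquad \Tr A_k=\Tr A_k'.
\end{equation}
For $x\in\cX$, define $M$ and $p$ as in (N4) from
\[
\cL=K\otimes I+I\otimes K'+\sum_k\kappa_kA_k\otimes A_k',\qquad J_k=A_k\otimes I+I\otimes A_k'.
\]
A model $\m$ corresponds to the point $x(\m)$ given by
\[
K=-iH-\tfrac12\sum_kL_k^*L_k,\quad A_k=\sqrt{\eta_k}L_k,\quad \kappa_k=\eta_k^{-1},\quad K'=\bar K,\quad A_k'=\bar A_k .
\]

Call a variation of $x$ \emph{inner} if $\delta\kappa=0$ and, for some matrices $Z,Z'$,
\[
\delta K=[Z,K],\quad\delta A_k=[Z,A_k],\quad\delta K'=[Z',K'],\quad\delta A_k'=[Z',A_k'].
\]
Inner variations satisfy $\delta p=0$. If a subspace $W$ is invariant under $K$ and all $A_k$, then $W\otimes\C^d$ is invariant under every $M(\xi)$. So when $p$ is irreducible, these matrices have no nontrivial common invariant subspace, and only scalars commute with all of them. The same holds for the primed matrices. The inner variations then form a space of dimension exactly $2(n-1)$. Our aim is to show that generically they are the only variations with $\delta p=0$.

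\begin{lemma}\label{lem:irred}
The polynomial $p$ is irreducible on a nonempty Zariski open subset of $\cX$.
\end{lemma}

\begin{proof}
The polynomial has total degree $n$ and is monic of degree $n$ in $\lambda$. Reducible forms of degree $n$ are a Zariski closed set, so one example suffices.

Take $\kappa=0$ and $A_k=A_k'=0$ for $k\ge2$. Let $K=K'$ be the cyclic shift, and let $A_1=\diag(\varpi,\dots,\varpi^d)$ and $A_1'=2A_1$, where $\varpi$ is a primitive $d$-th root of unity. Since $\det(\lambda-K-\xi_1A_1)=\lambda^d-\xi_1^d-1$, the roots of $p$ are
\[
\varpi^i(1+\xi_1^d)^{1/d}+\varpi^j(1+2^d\xi_1^d)^{1/d},\qquad1\le i,j\le d.
\]
These are $n$ distinct functions. The two radicals have disjoint sets of finite branch points, so analytic continuation permutes the roots transitively.
\end{proof}

\begin{lemma}\label{lem:kappa}
Suppose that each $J_k$ has $n$ distinct eigenvalues and that the $r\times r$ matrix
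\[
B_{lk}=\Tr(A_l^0A_k^0)\,\Tr(A_l'^{\,0}A_k'^{\,0})
\]
is invertible. Then $\delta p=0$ implies $\delta\kappa=0$, and the eigenvalues of $A_k$ and $A_k'$ have zero variation. The hypotheses hold on a nonempty Zariski open subset of $\cX$.
\end{lemma}

\begin{proof}
Let $v$ be close to the $l$-th coordinate vector of $\C^r$. Denote the eigenvalues and spectral projections of $\sum_kv_kA_k$ by $a_i(v)$ and $P_i(v)$, and use primes for $\sum_kv_kA_k'$. Then $\partial_ka_i=\Tr(A_kP_i)$. The eigenvalues of $\sum_kv_kJ_k+t\cL$ are simple for small $t$ and equal
\begin{equation}\label{eq:asymptote}
a_i+a_j'+t\Bigl(\Tr(KP_i)+\Tr(K'P_j')+\sum_k\kappa_k\,\partial_ka_i\,\partial_ka_j'\Bigr)+O(t^2).
\end{equation}
They are the roots of $t^np(\lambda/t,v/t)$, so their variations vanish when $\delta p=0$.

At order zero, together with \eqref{eq:normal}, this gives $\delta a_i(v)=\delta a_j'(v)=0$ for all such $v$. Hence $\partial_ka_i$ and $\partial_ka_j'$ also have zero variation. At order one we obtain
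\[
\delta\Tr(KP_i)+\delta\Tr(K'P_j')+\sum_k\delta\kappa_k\Tr(A_kP_i)\Tr(A_k'P_j')=0.
\]
Evaluate at the $l$-th coordinate vector, multiply by the $i$-th eigenvalue of $A_l^0$ and the $j$-th eigenvalue of $A_l'^{\,0}$, and sum over $i,j$. The first two terms disappear, leaving $\sum_kB_{lk}\delta\kappa_k=0$. Thus $\delta\kappa=0$.

Simplicity of the spectra is a nonempty open condition. Since $r\le n-1$, we can also choose $A_k=A_k'$ traceless with $\Tr(A_lA_k)=\delta_{lk}$, which makes $B$ the identity.
\end{proof}

\subsubsection{One channel}

The following lemma is the core of the argument.

\begin{lemma}\label{lem:one}
Let $r=1$. On a nonempty Zariski open subset of $\cX$, the polynomial $p$ is irreducible and every variation with $\delta p=0$ is inner.
\end{lemma}

\begin{proof}
It suffices to find one point at which every variation with $\delta p=0$ is inner. The differential of $x\mapsto p$ then has rank at least $\dim\cX-2(n-1)$ on a nonempty Zariski open set, which we intersect with the set in Lemma~\ref{lem:irred}.

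Take $\kappa=1$ and
\[
A_1=\diag(a_i),\quad A_1'=\diag(a_j'),\quad K=\diag(u_i)+V,\quad K'=\diag(u_j')+V',
\]
where $V$ and $V'$ have zero diagonal. Index the basis of $\C^d\otimes\C^d$ by \emph{cells} $(i,j)$. Two cells are \emph{adjacent} if they agree in exactly one coordinate. The diagonal entries of $M(\xi)$ are
\[
D_{ij}(\xi)=(a_i+a_j')\xi+u_i+u_j'+a_ia_j'.
\]
Its off-diagonal part $V\otimes I+I\otimes V'$ connects adjacent cells only.

We will choose $(a,a',u,u')\in\C^{4d}$ generically. Condition \eqref{eq:normal} can be arranged afterwards, because the substitution
\[
(a_i,a_j',u_i,u_j')\mapsto(a_i+c,\ a_j'-c,\ u_i+ca_i+c',\ u_j'-ca_j'+c^2-c')
\]
leaves every $D_{ij}$ unchanged. For a generic choice Lemma~\ref{lem:kappa} applies, and the $n$ lines $\lambda=D_{ij}(\xi)$ have distinct slopes. Moreover no three lines meet, since the values of $u_i+u_j'$ at three distinct cells can be prescribed freely.

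\emph{Step 1: an invariant for each crossing.}
Put $g_{ij}=(\lambda-D_{ij}(\xi))^{-1}$ and $p_0=\prod_{i,j}(\lambda-D_{ij}(\xi))$. For distinct cells $c,e$, use $z_1=\lambda-D_c(\xi)$ and $z_2=\lambda-D_e(\xi)$ as coordinates on $\C^2$. Choose a closed bidisc $|z_1|,|z_2|\le\epsilon_0$ that meets no other line. On the torus $|z_1|=|z_2|=\epsilon_0$ we have, for small $V,V'$,
\begin{equation}\label{eq:log}
-\log\frac p{p_0}=\sum_{\nu\ge2}\frac1\nu\Tr\bigl[\bigl(\diag(g_{ij})\,(V\otimes I+I\otimes V')\bigr)^\nu\bigr].
\end{equation}
Let $R_{c,e}(V,V')$ be the coefficient of $z_1^{-1}z_2^{-1}$ in its Laurent expansion on this torus. It is holomorphic near zero. A variation of $(V,V')$ with $\delta p=0$ has $\delta R_{c,e}=0$.

The series \eqref{eq:log} is a sum over closed walks on the cells. Only walks through both $c$ and $e$ contribute to $R_{c,e}$. A walk that visits each of them once, counted up to cyclic rotation, contributes the product of its matrix entries and of the factors $g$ at its other cells, evaluated at the crossing $z_1=z_2=0$.

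\emph{Step 2: leading terms.}
For distinct $i,k,s$, put
\[
b_{ik}=V_{ik}V_{ki},\qquad w_{iks}=V_{is}V_{sk}V_{ki}+V_{ks}V_{si}V_{ik},\qquad \phi_{ik}(y)=(a_i-a_k)y+u_i-u_k .
\]
Define $b'$ and $w'$ in the same way from $V'$. Let $y_{ik}$ be the root of $\phi_{ik}$, and note that $D_{ij}-D_{kj}=\phi_{ik}(\xi+a_j')$. We write $O(\nu)$ for terms of degree at least $\nu$ in $(V,V')$. Walks of lengths two and three give
\begin{equation}\label{eq:adjacent}
R_{(i,j),(k,j)}=b_{ik}+\sum_{s\ne i,k}\frac{w_{iks}}{\phi_{is}(y_{ik})}+O(4).
\end{equation}
There is a symmetric formula for $R_{(i,j),(i,l)}$, starting with $b'_{jl}$.

Now let $c=(i,j)$ and $e=(k,l)$ with $i\ne k$ and $j\ne l$. A closed walk through both has length at least four. If its length is at most five, it visits each of them once. A two-step path from $c$ to $e$ passes through $(k,j)$ or $(i,l)$. A three-step path with two $V$-steps passes, for some $s\ne i,k$, through one of the pairs
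\[
(s,j),(k,j);\qquad(s,j),(s,l);\qquad(i,l),(s,l).
\]
The other three-step paths have two $V'$-steps. With all factors $g$ evaluated at the crossing, and $\Gamma=g_{kj}+g_{il}$, it follows that
\[
R_{c,e}=\Gamma^2b_{ik}b'_{jl}
+\Gamma b'_{jl}\sum_{s\ne i,k}\bigl(g_{sj}g_{kj}+g_{sj}g_{sl}+g_{il}g_{sl}\bigr)w_{iks}
+b_{ik}\,\Lambda(w')+O(6),
\]
where $\Lambda$ is a linear form. We remove the quartic term using \eqref{eq:adjacent}:
\begin{equation}\label{eq:Q}
Q_{c,e}:=R_{c,e}-\Gamma^2R_{c,(k,j)}R_{c,(i,l)}
=\Gamma b'_{jl}\sum_{s\ne i,k}\gamma_sw_{iks}+b_{ik}\,\Lambda_1(w')+O(6).
\end{equation}
Here $\Lambda_1$ is another linear form. If $y=\xi+a_j'$ and $y'=\xi+a_l'$ at the crossing, then
\begin{align*}
\Gamma&=\frac1{\phi_{ik}(y)}-\frac1{\phi_{ik}(y')},\\
\gamma_s&=\frac1{\phi_{is}(y)}\Bigl(\frac1{\phi_{ik}(y)}+\frac1{\phi_{ks}(y')}\Bigr)
-\frac1{\phi_{ik}(y')\phi_{ks}(y')}-\frac{\Gamma}{\phi_{is}(y_{ik})}.
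\end{align*}
In particular $\Gamma\ne0$, since $y\ne y'$.

\emph{Step 3: independence of the coefficients.}
Fix $i\ne k$ and take $j=1$. The numbers $y_{is}$, $s\ne i$, are distinct because no three lines meet. As a rational function of $(y,y')$, the coefficient $\gamma_s$ has a pole along $y=y_{is}$, and no other $\gamma_{s'}$ does. So these $d-2$ functions are linearly independent.

For each $l\ge2$ the map $(a_l',u_l')\mapsto(y,y')$ has dense image in $\C^2$. Indeed $y'-y=a_l'-a_1'$, and the $\xi$-coordinate of the crossing is a nonconstant affine function of $u_l'$. Different values of $l$ use different parameters $(a_l',u_l')$. Hence, for generic $(a,a',u,u')$, the matrix of the $\gamma_s$, with rows $l=2,\dots,d$ and columns $s\ne i,k$, has rank $d-2$. We fix parameters for which this holds for all $i\ne k$, and also with the two tensor factors exchanged.

\emph{Step 4: a point of full rank.}
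Define $V^\circ$ by
\[
V^\circ_{1i}=V^\circ_{i1}=1\quad(i\ge2),\qquad V^\circ_{ik}=1,\quad V^\circ_{ki}=0\quad(2\le i<k).
\]
Consider variations of $(V,V')$ with
\begin{equation}\label{eq:gauge}
\delta V_{1i}=\delta V'_{1i}=0\qquad(i\ge2).
\end{equation}
Suppose that, at $V=V'=V^\circ$, such a variation annihilates all $b_{ik}$, all $b'_{jl}$, and the quintic parts of all $Q_{c,e}$. We claim that it is zero.

From $\delta b=0$ we get $\delta V_{i1}=0$, and $\delta V_{ki}=0$ for $2\le i<k$. For these $i,k$ we have $b_{ik}=\delta b_{ik}=0$, while $b'_{1l}=1$ and $\delta b'_{1l}=0$. So \eqref{eq:Q} with $j=1$ gives $\sum_s\gamma_s\,\delta w_{iks}=0$ for every $l\ge2$. By Step 3, $\delta w_{iks}=0$ for all $s$. Taking $s=1$ gives $\delta V_{ik}+\delta V_{ki}=0$, and hence $\delta V=0$. By symmetry $\delta V'=0$. For $d=2$ the equations $\delta b=\delta b'=0$ already suffice.

At $V=V'=\epsilon V^\circ$, divide the differentials of the $R_{c,e}$ for adjacent cells by $\epsilon$, and those of the $Q_{c,e}$ by $\epsilon^4$. As $\epsilon\to0$ they converge to the differentials just considered. So for small $\epsilon\ne0$, a variation of $(V,V')$ that satisfies \eqref{eq:gauge} and $\delta p=0$ is zero.

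Finally, take any variation of this point of $\cX$ with $\delta p=0$. By Lemma~\ref{lem:kappa}, $\delta\kappa=0$ and the diagonals of $\delta A_1$ and $\delta A_1'$ vanish. After subtracting an inner variation we may assume $\delta A_1=\delta A_1'=0$. Then \eqref{eq:asymptote} gives $\delta u_i+\delta u_j'=0$, so $\delta u=\delta u'=0$ by \eqref{eq:normal}. Subtracting an inner variation with diagonal $Z,Z'$ arranges \eqref{eq:gauge}. What remains is zero, so the original variation was inner.
\end{proof}

\subsubsection{Several channels}

\begin{lemma}\label{lem:many}
The conclusion of Lemma~\ref{lem:one} holds for all $1\le r\le n-1$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:irred} and~\ref{lem:kappa} and semicontinuity of rank, it suffices to find one point at which every variation with $\delta\kappa=0$ and $\delta p=0$ is inner.

Choose $(K,A_1,K',A_1',\kappa_1)$ satisfying the conclusion of Lemma~\ref{lem:one}. By genericity and conjugation, we may take $A_1,A_1'$ diagonal with simple spectra and all off-diagonal entries of $K,K'$ nonzero. For $k\ge2$, put $\kappa_k=0$ and choose traceless $A_k$ with
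\begin{equation}\label{eq:minor}
K_{si}(A_k)_{is}\ne K_{is}(A_k)_{si}\qquad(i\ne s).
\end{equation}
Choose $A_k'$ in the same way. For fixed $\xi_2,\dots,\xi_r$, the matrix $M(\xi)$ is the one-channel matrix with $K+\sum_{k\ge2}\xi_kA_k$ and $K'+\sum_{k\ge2}\xi_kA_k'$ in place of $K$ and $K'$. The conclusion of Lemma~\ref{lem:one} is an open condition, so it applies when these $\xi_k$ are small.

Let $\delta\kappa=0$ and $\delta p=0$. Using $\xi_2=\dots=\xi_r=0$, subtract an inner variation so that $K,A_1,K',A_1'$ do not vary. Next let one $\xi_k=t$ be small and nonzero. We obtain $Z$ with $[Z,A_1]=0$ and $t\,\delta A_k=[Z,K+tA_k]$. Thus $Z$ is diagonal, $\delta A_k$ has zero diagonal, and
\[
(\delta A_k)_{is}(K+tA_k)_{si}+(\delta A_k)_{si}(K+tA_k)_{is}=0 .
\]
This holds for all small $t$, so \eqref{eq:minor} gives $\delta A_k=0$. Likewise $\delta A_k'=0$.
\end{proof}

\subsubsection{Return to real models}

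Put $(C,C')=(K,K')$ if $r=1$, and $(C,C')=(A_2,A_2')$ if $r\ge2$. Let $\Omega\subset\cX$ be the set where
\begin{itemize}
\item[(G1)] $p$ is irreducible and every variation with $\delta p=0$ is inner;
\item[(G2)] the hypotheses of Lemma~\ref{lem:kappa} hold;
\item[(G3)] all off-diagonal entries of $C$ in an eigenbasis of $A_1$ are nonzero, and likewise for $C'$ and $A_1'$.
\end{itemize}
The first half of (G3) says that $\prod_{i<s}\Tr(P_iCP_sC)\ne0$, where the $P_i$ are the spectral projections of $A_1$. This product is a regular function where $A_1$ has simple spectrum. Thus $\Omega$ is nonempty and Zariski open. It is invariant under similarity transformations of either tensor factor and under adding the same scalar to $K$ and $K'$. It is also invariant under
\begin{equation}\label{eq:scale}
(A_k,A_k',\kappa_k)\mapsto(t_kA_k,t_kA_k',t_k^{-2}\kappa_k),\qquad t_k>0,
\end{equation}
which replaces $\xi_k$ by $t_k\xi_k$ in $M(\xi)$. On models, \eqref{eq:scale} changes $\eta$ and fixes $(H,\Lv)$.

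\begin{lemma}\label{lem:real}
There is a model with $x(\m)\in\Omega$. At every such model, the kernel of the differential of $\m\mapsto p$ is the tangent space of the $PU(d)$-orbit.
\end{lemma}

\begin{proof}
We use the usual Perron--Frobenius normalization; compare \cite{EHK}. Points with $K'=\bar K$, $A_k'=\bar A_k$ and $\kappa_k>0$ are Zariski dense in $\cX$, so $\Omega$ contains one. At such a point put
\[
\cL^\dagger(X)=K^*X+XK+\sum_k\kappa_kA_k^*XA_k .
\]
This map generates a positive semigroup, so it has an eigenvector $X\ge0$ with a real eigenvalue $\mu$.

Every such eigenvector is invertible. Indeed, if $X\psi=0$, then $\psi^*\cL^\dagger(X)\psi=0$ gives $XA_k\psi=0$, and then $\cL^\dagger(X)\psi=0$ gives $XK\psi=0$. Thus $\ker X$ is a common invariant subspace, and it is zero by (G1).

Conjugate $K$ and the $A_k$ by $X^{1/2}$, subtract $\mu/2$ from $K$, and change the primed matrices accordingly. We remain in $\Omega$ and obtain
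\begin{equation}\label{eq:trace}
K+K^*+\sum_k\kappa_kA_k^*A_k=0 .
\end{equation}
The traces of $K$ and $A_k$ are real, so this point is $x(\m)$ for a model $\m$.

Now consider a variation within $\cM$ with $\delta p=0$. By (G1), $\delta\kappa=0$, $\delta K=[Z,K]$ and $\delta A_k=[Z,A_k]$. Differentiating \eqref{eq:trace} gives $\cL^\dagger(Z+Z^*)=0$. Subtract from $Z+Z^*$ its least eigenvalue. The result is a singular nonnegative element of $\ker\cL^\dagger$, and therefore zero. So $Z$ can be taken skew-Hermitian.
\end{proof}

We use the following facts from real algebraic geometry \cite{BCR}. Projections of semialgebraic sets are semialgebraic. Such a set has finitely many connected components and the same dimension as its Zariski closure. If all nonempty fibres of a continuous semialgebraic map $F$ on $S$ have dimension at least $e$, then $\dim S\ge\dim F(S)+e$. The reverse inequality holds if they all have dimension at most $e$.

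\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
In the coordinates $(H,(A_k),\kappa)$, the maps $\m\mapsto x(\m)$ and $F:\m\mapsto p$ are polynomial. Put $q=\dim\cM$ and $\cM_1=\{\m:x(\m)\in\Omega\}$. By Lemma~\ref{lem:real}, $\cM\setminus\cM_1$ has dimension at most $q-1$. The group $PU(d)$ acts freely on models with irreducible $p$. By the same lemma, the fibres of $F$ on $\cM_1$ are manifolds of dimension $n-1$, and their connected components are orbits.

Let $\mathcal S$ be the set of models outside $\cM_1$ with irreducible $p$. The fibres of $F$ on $\mathcal S$ contain orbits, so $\dim F(\mathcal S)\le q-n$. It follows that $\cM_1\cap F^{-1}(F(\mathcal S))$ has dimension at most $q-1$. Put
\[
\cM_*=\cM_1\setminus F^{-1}(F(\mathcal S)).
\]
For $\m\in\cM_*$, the whole fibre of $F$ through $\m$ lies in $\cM_1$. It is semialgebraic, so it consists of finitely many orbits.

The set $\cM_*$ is invariant under $PU(d)$ and under \eqref{eq:scale}. Hence $\cM_*=\cU\times(0,\infty)^r$, where $\cV\setminus\cU$ is semialgebraic of dimension less than $\dim\cV$.
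\end{proof}

\subsection{Proofs of the identifiability results}

The first lemma passes from one time to all times. The spectral abscissa of a matrix is the largest real part of an eigenvalue. A Lindblad generator has spectral abscissa zero and real trace.

\begin{lemma}\label{lem:separate}
Let $M(\xi)$ and $\tilde M(\xi)$ be square matrices of sizes $n\ge\tilde n$, affine in $\xi\in\C^r$. Suppose that $M(0)$ and $\tilde M(0)$ have real trace and spectral abscissa zero, and that $p=\det(\lambda-M(\xi))$ is irreducible. Let $u,\tilde u$ be row vectors and $v,\tilde v$ column vectors, with $uv=1$. If, for some $T>0$,
\[
ue^{TM(\xi)}v=\tilde ue^{T\tilde M(\xi)}\tilde v\qquad\text{for all }\xi,
\]
then $\tilde n=n$, $\tilde p=p$, and $uM(\xi)^\nu v=\tilde u\tilde M(\xi)^\nu\tilde v$ for all $\nu\ge0$.
\end{lemma}

\begin{proof}
Work on a ball where the eigenvalues of both matrices have constant multiplicities. There the eigenvalues and spectral projections are holomorphic algebraic functions, and the roots $\lambda_1,\dots,\lambda_n$ of $p$ are simple.

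No two of these roots differ by a constant $c\ne0$. Otherwise the irreducible polynomials $p(\lambda+c,\xi)$ and $p(\lambda,\xi)$ would share a root and hence coincide, although their coefficients of $\lambda^{n-1}$ differ.

Write $ue^{TM}v=\sum_jc_je^{T\lambda_j}$, where $c_j=u\Pi_jv$ and the $\Pi_j$ are the spectral projections. Since $\sum_jc_j=1$, we may assume $c_1\not\equiv0$. By the Jordan decomposition, $\tilde ue^{T\tilde M}\tilde v$ is also a sum of terms $\tilde c\,e^{T\tilde\lambda}$, with $\tilde c$ algebraic and $\tilde\lambda$ a root of $\tilde p$. Group the exponents that differ by constants and apply Lemma~\ref{lem:exp}. It shows that $\lambda_1+b$ is a root of $\tilde p$ for some constant $b$. So $p(\lambda-b,\xi)$ divides $\tilde p$. Comparing degrees gives $\tilde n=n$ and $\tilde p(\lambda,\xi)=p(\lambda-b,\xi)$.

At $\xi=0$, the spectral abscissae give $\operatorname{Re}b=0$ and the traces give $\operatorname{Im}b=0$. Thus $\tilde p=p$. Lemma~\ref{lem:exp} now gives $c_j=\tilde u\tilde\Pi_j\tilde v$ for every $j$. Multiplying by $\lambda_j^\nu$ and summing proves the last assertion.
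\end{proof}

For a model, define the linear map $\mathcal O(\xi):M_d(\C)\to\C^n$ by
\[
\mathcal O(\xi)X=\bigl(\Tr(M(\xi)^\nu X)\bigr)_{0\le\nu<n}.
\]
If $p$ is irreducible, then $\mathcal O$ is invertible over the field $\C(\xi)$. Indeed, its rows span a nonzero subspace invariant under $M$, and a proper one would give a factor of $p$.

The next lemma starts with the similarity argument of realization theory, as used in \cite{BY,HME}. It then shows that the similarity is a physical symmetry.

\begin{lemma}\label{lem:rigid}
Let $\m\in\cM_1$ and $\tilde\m\in\cM$. Suppose that a linear map $S$ on $M_d(\C)$ satisfies
\[
\Tr(M(\xi)^\nu X)=\Tr(\tilde M(\xi)^\nu SX)\qquad\text{for all }X,\ \xi\text{ and }\nu\ge0 .
\]
Then an element of $G$ maps $(\m,\rho)$ to $(\tilde\m,S\rho)$ for every $\rho\in\Herm$.
\end{lemma}

\begin{proof}
We have $\mathcal O=\tilde{\mathcal O}S$ and $\mathcal OM=\tilde{\mathcal O}\tilde MS$. Hence $S$ and $\tilde{\mathcal O}$ are invertible and $SM(\xi)=\tilde M(\xi)S$. The case $\nu=0$ shows that $S$ preserves the trace. For generic real $\xi$, both $\mathcal O(\xi)$ and $\tilde{\mathcal O}(\xi)$ map $\Herm$ onto $\R^n$, so $S$ preserves $\Herm$.

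Since $\tilde J_1$ is similar to $J_1$, it has simple spectrum, and so does $\tilde A_1$. Let $(e_i)$ and $(\tilde e_i)$ be eigenbases of $A_1$ and $\tilde A_1$. The eigenvectors of $J_1$ and $\tilde J_1$ are $e_ie_j^*$ and $\tilde e_i\tilde e_j^*$. Thus $S$ induces a permutation $\pi$ of the cells, with nonzero multipliers $s_{ij}$.

Let $\mathcal B=\cL$ if $r=1$, and $\mathcal B=J_2$ otherwise. In the basis $(e_ie_j^*)$, its off-diagonal part is that of $C\otimes I+I\otimes\bar C$. By (G3), an off-diagonal entry is nonzero exactly when the two cells are adjacent. The off-diagonal entries of $\tilde{\mathcal B}$ vanish at nonadjacent cells. Since $S\mathcal B=\tilde{\mathcal B}S$, the permutation $\pi$ is an automorphism of the adjacency graph.

The maximal cliques of this graph are the rows and the columns, and two distinct ones are disjoint exactly when they are of the same kind. So $\pi$ either preserves the two kinds or exchanges them. Applying complex conjugation to $\tilde\m$, and composing $S$ with transposition, exchanges the two cases. After this and a possible relabelling of the cells, we may write
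\[
S(e_ie_j^*)=s_{ij}\,\tilde e_{\sigma(i)}\tilde e_{\tau(j)}^*
\]
for permutations $\sigma,\tau$. The relation $S\mathcal B=\tilde{\mathcal B}S$ gives $s_{ij}C_{ik}=\tilde C_{\sigma(i)\sigma(k)}s_{kj}$ for $i\ne k$. Thus $s_{ij}/s_{kj}$ does not depend on $j$, and $(s_{ij})$ has rank one. Consequently $SX=UXU'$ for invertible $U,U'$. Preservation of the trace gives $U'=U^{-1}$. Preservation of $\Herm$ makes $U^*U$ a scalar, so $U$ can be taken unitary.

After this unitary conjugation we have $S=\mathrm{id}$, $J_k=\tilde J_k$ and $\cL=\tilde\cL$. The equality $J_k=\tilde J_k$ makes $A_k-\tilde A_k$ an imaginary scalar, which is zero because the traces are real. Projecting $\cL=\tilde\cL$ onto the traceless part of both tensor factors gives
\[
\sum_k(\kappa_k-\tilde\kappa_k)\,A_k^0\otimes\bar A_k^0=0 .
\]
Pairing with $A_l^0\otimes\bar A_l^0$ and using the invertibility of $B$ gives $\kappa=\tilde\kappa$. Hence $\eta=\tilde\eta$ and $\Lv=\tilde\Lv$. Finally $H-\tilde H$ is a traceless scalar, so it is zero.
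\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:mgf}, equality of the laws means that
\begin{equation}\label{eq:same}
\Tr\bigl(e^{TM(\xi)}\rho_0\bigr)=\Tr\bigl(e^{T\tilde M(\xi)}\tilde\rho_0\bigr)\qquad\text{for all }\xi .
\end{equation}
For later use, we argue from \eqref{eq:same} alone. We allow any positive efficiencies and any Hermitian $\rho_0,\tilde\rho_0$ of trace one.

Lemma~\ref{lem:separate} gives (i). It also gives $\tilde p=p$ and $\mathcal O\rho_0=\tilde{\mathcal O}\tilde\rho_0$. By Theorem~\ref{thm:spectral}, there are pairwise inequivalent models $\m_1=\m,\m_2,\dots,\m_\ell$ representing all models with polynomial $p$. After applying a symmetry, we may assume $\tilde\m=\m_j$ for some $j$. Since the corresponding map $\mathcal O_j$ is invertible, $\tilde\rho_0$ is then uniquely determined. This proves (ii), and shows that $\tilde\rho_0=\rho_0$ if $j=1$.

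For $j\ge2$, consider the linear subspace
\[
E_j=\{\rho\in\Herm:\ \mathcal O(\xi)\rho\equiv\mathcal O_j(\xi)\tilde\rho\ \text{ for some }\tilde\rho\in\Herm\}.
\]
If $E_j=\Herm$, then $\rho\mapsto\tilde\rho$ extends to a complex linear map $S$ with $\mathcal O=\mathcal O_jS$. The two models have the same polynomial, so the Cayley--Hamilton theorem gives the hypothesis of Lemma~\ref{lem:rigid} for all $\nu$. Then $\m_j$ is equivalent to $\m$, a contradiction. Hence every $E_j$ is proper, and (iii) holds with $E(H,\Lv)=\bigcup_{j\ge2}E_j$.

The definition of this set does not involve $T$. It does not depend on $\eta$ either, since \eqref{eq:scale} can be applied to all the $\m_j$ at once.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The set $\mathcal E=\{(H,\Lv,\rho):(H,\Lv)\in\cU,\ \rho\in E(H,\Lv)\}$ is unitarily invariant. It is defined by polynomial conditions and quantifiers over real variables, so it is semialgebraic.

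The real span of the unitary orbit of $\rho_0$ contains $I$, by averaging, and a nonzero traceless matrix. Since the adjoint representation is irreducible, this span is $\Herm$. So for $(H,\Lv)\in\cU$, the condition $U\rho_0U^*\in E(H,\Lv)$ defines a proper real analytic subset of $U(d)$, which has Haar measure zero. By Fubini's theorem and unitary invariance, the section of $\mathcal E$ at $\rho_0$ is a null set in $\cV$. A semialgebraic null set lies in a proper algebraic subset. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Lemma~\ref{lem:separate}, applied to $\Yv_{t_1}$, shows that a second system with the same law has dimension $d$ and polynomial $p$. By Lemma~\ref{lem:transform}, the joint law determines
\[
\sum_{j,k}e^{(t_2-t_1)\lambda_j(\xi')+t_1\lambda_k(\xi)}\,\Tr\bigl(\Pi_j(\xi')\Pi_k(\xi)\rho_0\bigr).
\]
No two exponents differ by a constant, so Lemma~\ref{lem:exp} identifies the coefficients. Hence the quantities $\Tr(M(\xi')^\nu M(\xi)^\mu\rho_0)$ agree for the two systems, for all $\mu,\nu\ge0$.

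Since $p$ is irreducible, we can fix $\xi$ such that the matrices $M(\xi)^\mu\rho_0$, $0\le\mu<n$, form a basis. Define $S$ by sending them to $\tilde M(\xi)^\mu\tilde\rho_0$. Then $S\rho_0=\tilde\rho_0$, and Lemma~\ref{lem:rigid} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimation}}

\begin{lemma}\label{lem:rank}
Fix $T$ and $\eta$. For almost every $\theta_0$, in the sense of Theorem~\ref{thm:estimation}, we have $\Psi^{-1}(\Psi(\theta_0))=G\theta_0$, and the kernel of $d\Psi(\theta_0)$ is the tangent space of this orbit.
\end{lemma}

\begin{proof}
The function $\Psi(\theta)$ extends to an entire function of $\omega$. So $\Psi(\theta)=\Psi(\theta_0)$ is equivalent to \eqref{eq:same}. The first assertion follows from the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}.

The map $\Psi$ is real analytic on the connected manifold $\cP$. Its differential therefore has maximal rank outside a proper analytic subset $\mathcal D$. Choose a point outside $\mathcal D$ whose model is in $\cM_*$. By the constant rank theorem, the fibre near this point is a manifold of dimension $\dim\ker d\Psi$. By the proof of Theorem~\ref{thm:main}(ii), the fibre is a finite union of orbits of dimension $n-1$. Thus $\dim\ker d\Psi=n-1$ everywhere outside $\mathcal D$. Where $p$ is irreducible, this kernel is the tangent space of the orbit.

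The null set $\mathcal D$ is unitarily invariant. It is also invariant under changes of $\eta$. Indeed, the kernel consists of the variations that annihilate $\xi\mapsto\Tr(e^{TM(\xi)}\rho)$, and \eqref{eq:scale} only rescales $\xi$. By Fubini's theorem, the section of $\mathcal D$ at any fixed $\eta$ is null. In case (i), so is its section at fixed $\eta$ and $\rho_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Take $\theta_0$ as in Lemma~\ref{lem:rank}. By \eqref{eq:mgf}, the $\chi_j$ are bounded i.i.d.\ random elements with mean $\Psi(\theta_0)$. So $\varepsilon_N=\hat\chi_N-\Psi(\theta_0)$ tends to zero almost surely, and $\mathbb E\|\varepsilon_N\|^2\le2^r/N$.

Maximizing $\Phi_N$ is the same as minimizing $\|\hat\chi_N-\Psi(\theta)\|$. Hence
\[
\|\Psi(\hat\theta_N)-\Psi(\theta_0)\|\le2\|\varepsilon_N\| .
\]
By compactness and Lemma~\ref{lem:rank}, all limit points of $\hat\theta_N$ lie in $G\theta_0$. By the inverse function theorem, the $G$-translates of any neighbourhood of $\theta_0$ in the slice cover a neighbourhood of the orbit. This proves (a).

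The differential of $\Psi$ along the slice is injective at $\vartheta_0$, so $\mathcal I_0$ is positive definite. Eventually $\hat\vartheta_N$ is an interior maximizer, and $\langle\nabla\Psi(\hat\vartheta_N),\hat\chi_N-\Psi(\hat\vartheta_N)\rangle=0$. Expanding $\Psi(\hat\vartheta_N)$ around $\vartheta_0$ gives
\[
(\mathcal I_0+o_P(1))\sqrt N(\hat\vartheta_N-\vartheta_0)
=\langle\nabla\Psi(\hat\vartheta_N),\sqrt N\varepsilon_N\rangle
=\frac1{\sqrt N}\sum_{j=1}^N\zeta_j(\vartheta_0)+o_P(1).
\]
The central limit theorem yields (b).

Near $\vartheta_0$ the functions $\zeta_j$ are bounded and Lipschitz, with deterministic constants. The strong law and (a) therefore give $\hat\Sigma_N\to\Sigma$ almost surely. Together with the continuity of $\mathcal I$, this proves (c).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The mean signal}

The averaged dynamics used in \cite{KN} cannot identify the unrestricted model.

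\begin{proposition}\label{prop:mean}
Let $\eta_k=1$ for all $k$, and fix a density matrix $\rho_0\ne I/d$. At every point of $\cV$, the differential of $(H,\Lv)\mapsto h$ has a kernel of dimension at least $r(d^2-1)$. The symmetries that fix $\rho_0$ account for at most $(d-1)^2$ of these dimensions. For generic $(H,\Lv)$, infinitely many inequivalent pairs $(\tilde\m,\rho_0)$ have the same mean signal at all times.
\end{proposition}

\begin{proof}
By the Cayley--Hamilton theorem, $h$ solves a linear differential equation of order $n$. Since $\det\cL=0$, this equation has $n-1$ free real coefficients, and there are $rn$ initial values. So $h$ is a smooth function of $(r+1)n-1$ real polynomials on $\cV$, whereas $\dim\cV=n-1+r(2n-1)$. The difference is $r(n-1)$. This bounds from below the dimension of the kernel and that of a generic level set. The stabilizer of a nonscalar Hermitian matrix in $PU(d)$ has dimension at most $(d-1)^2$, which is less than $r(n-1)$.
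\end{proof}

\subsection{An exceptional initial state}\label{sec:reversal}

Let $d\ge3$, let $(H,\Lv)$ be generic, and let $\rho_\infty$ be a stationary state. It is invertible, by the argument of Lemma~\ref{lem:real} applied to the adjoint matrices. The time-reversed model has the same $\eta$ and
\[
\tilde K=\rho_\infty^{1/2}K^*\rho_\infty^{-1/2},\qquad\tilde L_k=\rho_\infty^{1/2}L_k^*\rho_\infty^{-1/2}.
\]
The equation $\cL\rho_\infty=0$ gives \eqref{eq:trace} for this model. For real $\xi$, its tilted generator is the Hilbert--Schmidt adjoint of $M(\xi)$, conjugated by $X\mapsto\rho_\infty^{1/2}X\rho_\infty^{1/2}$. Hence
\[
\Tr\bigl(e^{T\tilde M(\xi)}\rho_\infty\bigr)=\Tr\bigl(e^{TM(\xi)}\rho_\infty\bigr).
\]

The two models are not equivalent. A unitary equivalence would make the spectrum of $L_1$ closed under complex conjugation, and $J_1$ would then have a repeated eigenvalue. An equivalence involving complex conjugation would make $(K,\Lv)$ simultaneously similar to its transpose. With $P_i$ the spectral projections of $L_1$, this forces
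\[
\Tr(P_iKP_kKP_sK)=\Tr(P_iKP_sKP_kK).
\]
The failure of this identity for all distinct $i,k,s$ is a nonempty Zariski open condition with the same invariances as $\Omega$. By the proof of Lemma~\ref{lem:real}, it holds for generic models.

Thus $\rho_\infty\in E(H,\Lv)$, and the restriction in Theorem~\ref{thm:main}(iii) cannot be dropped. We do not know whether a generic model and its time reversal are the only classes in Theorem~\ref{thm:spectral}.

\subsection{A monitored qubit}\label{sec:qubit}

The simulations in \cite{KN} use $H=\frac\alpha2\sigma_x$, $L=\beta\sigma_z$, $\eta=1$ and $\rho_0=\frac12(I+\sigma_z)$, with $\alpha\ge0$. This family is not generic, but Lemma~\ref{lem:separate} applies on the invariant subspace spanned by $I,\sigma_y,\sigma_z$. There the characteristic polynomial is
\[
\lambda^3+2\beta^2\lambda^2+\alpha^2\lambda-4\beta^2\xi^2(\lambda+2\beta^2).
\]
Let $\alpha\beta\ne0$. As a quadratic in $\xi$, this polynomial has coprime coefficients. Their ratio has a simple pole at $\lambda=-2\beta^2$ and so is not a square. The polynomial is therefore irreducible.

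Within this family, the law of $Y_T$ thus determines $\alpha^2$ and $\Tr(M(\xi)\rho_0)=2\beta\xi$. So for every $T>0$, the terminal value identifies each $(\alpha,\beta)$ with $\alpha>0$ and $\beta\ne0$.

\appendix
\section{Auxiliary lemmas}\label{app}

The first lemma is the standard characteristic functional of the record; see \cite{BG,GRT}.

\begin{lemma}\label{lem:transform}
Let $0=t_0<\dots<t_q$, $\Delta_j=t_j-t_{j-1}$ and $\xi^1,\dots,\xi^q\in\C^r$. Then
\[
\mathbb E\exp\sum_{j=1}^q\Bigl(\xi^j\cdot(\Yv_{t_j}-\Yv_{t_{j-1}})-\tfrac12\Delta_j\,\xi^j\cdot\xi^j\Bigr)
=\Tr\bigl(e^{\Delta_qM(\xi^q)}\cdots e^{\Delta_1M(\xi^1)}\rho_0\bigr).
\]
\end{lemma}

\begin{proof}
Put $\xi(t)=\xi^j$ on $(t_{j-1},t_j]$, and let $dZ_t=Z_t\,\xi(t)\cdot d\Yv_t$ with $Z_0=1$. By It\^o's formula and \eqref{eq:sme}, the drift of $Z_t\rho_t$ is $M(\xi(t))(Z_t\rho_t)$. The state and the drift of $\Yv$ are bounded, so $\mathbb E|Z_t|^2$ is bounded on $[0,t_q]$ and the stochastic integral has mean zero. Thus $\mathbb E[Z_t\rho_t]$ solves the linear equation with generator $M(\xi(t))$. Take the trace.
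\end{proof}

The second lemma is a classical functional form of the Lindemann--Weierstrass theorem; see \cite{Ax} for much stronger statements.

\begin{lemma}\label{lem:exp}
Let $f_1,\dots,f_q,c_1,\dots,c_q$ be algebraic functions, holomorphic on a ball in $\C^r$. Suppose that $f_i-f_j$ is nonconstant for $i\ne j$. If $\sum_jc_je^{f_j}\equiv0$, then every $c_j$ vanishes identically.
\end{lemma}

\begin{proof}
Restricting to a generic affine line, we may assume $r=1$. Take a nontrivial relation with the fewest terms. It has at least two. Dividing by the last term, we may assume $c_q=1$ and $f_q=0$. Differentiation gives a shorter relation, so $c_1'+c_1f_1'=0$.

On a compact Riemann surface where $c_1$ and $f_1$ are meromorphic, this reads $dc_1/c_1=-df_1$. The left side has at most simple poles. Since $f_1$ is nonconstant, the right side has a pole of order at least two. This is a contradiction.
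\end{proof}

\end{document}
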